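# On the NP-Hardness of Improper Learning in Relativized Worlds without One-Way Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

Applebaum, Barak and Xiao (FOCS '08) showed that a reduction from a hard language to improper PAC learning yields an auxiliary-input one-way function. Their argument relativizes, and it needs two conditions: the reduction must tolerate hypotheses that exceed its queries in size by an arbitrary polynomial, and it must have a constant number of rounds. We show that both conditions are optimal for relativizing arguments.

For every constant $d$ we construct two oracles relative to which auxiliary-input one-way functions do not exist, and yet improper learning is **NP**-hard. Specifically, for every polynomial gap between concept size and hypothesis size there is a deterministic, witness-preserving Karp reduction, which also tolerates hypotheses of size $S^d$ on a query of size $S$. Relative to the first oracle the Polynomial Hierarchy is easy on average while $\mathbf{NP}\not\subseteq\mathbf{coNP}/\mathrm{poly}$. Relative to the second, **NP** is exponentially hard on average.

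In both worlds, for every efficiently computable $1\le t\le\frac12\log n$, some language of circuit complexity $n^{\Omega(2^t)}$ has a $t$-round reduction to learning that tolerates hypotheses of all sizes. This matches the $n^{2^{O(t)}}$ cost of the Applebaum–Barak–Xiao simulation, up to the constant in the top exponent.

## 1. Introduction

In Valiant's PAC model [26], a learner sees examples $(X,f(X))$, where $f$ is an unknown small circuit and $X$ has an unknown distribution. It must output a circuit $h$ that predicts $f$ on new examples. The learner is *improper* if $h$ may be larger than $f$ by any fixed polynomial. It is a long-standing question whether the hardness of this task follows from the worst-case hardness of **NP**.

The best-known obstacle is due to Applebaum, Barak and Xiao [2]. Suppose that a reduction hands the learner a circuit $C$ that samples labeled examples. An algorithm that inverts circuits can label an example by finding coins on which $C$ produces it, and so it can stand in for the learner. It follows that a reduction from a hard language gives an auxiliary-input one-way function (AIOWF). If the language is hard on average, it gives a standard one-way function. An **NP**-hardness proof of this kind would therefore exclude two of Impagliazzo's worlds [15]: *Heuristica*, where **NP** is hard in the worst case but easy on average, and *Pessiland*, where **NP** is hard on average but one-way functions do not exist.

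**The size of the hypothesis.** As noted in [2], the substitute hypothesis is polynomially larger than $C$, whereas the size of a real learner's hypothesis does not depend on $C$. The argument therefore needs a reduction that remains correct on these larger hypotheses.

A hardness proof need not supply such a reduction. It may first fix the learner's running time $n^c$, and then output a list of many more than $n^c$ examples that is either consistent with a small circuit or impossible to compress. Reductions that output explicit lists are the traditional ones in the area [23, 1]. We ask whether the barrier can be extended to them. We also ask whether it extends beyond constantly many rounds, a case left open in [2].

### 1.1. Our Results

For relativizing arguments, both answers are negative. We construct a relativized Heuristica and a relativized Pessiland, neither containing AIOWFs, in which improper learning is **NP**-hard under deterministic reductions that make one query and preserve witnesses in both directions. The same oracles locate the boundary of the argument of [2], both in the size of the hypotheses and in the number of rounds.

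These are oracle results. They do not show that learning is **NP**-hard in the unrelativized world, and they leave room for barriers proved by non-relativizing methods.

**Related work.** Xiao [28] gave an oracle relative to which learning is hard and AIOWFs do not exist. Relativized versions of Pessiland and Heuristica are due to Wee [27] and Impagliazzo [16], respectively.

The closest work is that of Hirahara and Nanashima [11], who constructed an oracle relative to which **PH** is easy on average and learning is hard. We use the nested random restrictions of [16, 11]. The results of [28, 11] concern the hardness of learning, whereas the premise of [2] is the existence of a *reduction* to learning. Our contribution is to obtain such reductions from all of relativized **NP** without creating one-way functions. In the other direction, Ko [18] gave an oracle relative to which a problem of learning short programs is not **NP**-complete.

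Hirahara [10] proved the **NP**-hardness of learning programs and of partial circuit minimization with limited approximation gaps; see [12] for stronger gaps and their connection to Pessiland. Witness encryption [5] was applied to such problems by Huang, Ilango and Ren [14]. Goldberg and Kabanets [7] characterized witness encryption by reductions to learning, and strengthened the conclusion of [2] for certain non-adaptive reductions. They also proved **NP**-hardness of improper learning for RAM programs and for circuits with access to a given random string. Further hardness results, based on obfuscation and a proof-complexity assumption, appear in [6]. Our oracles contain a weak form of witness encryption whose security is a fixed polynomial in the encryption time.

### 1.2. Reductions to Learning without One-Way Functions

**Karp reductions.** A *Karp reduction from $L$ to learning with gap $c$* maps $x$, in deterministic polynomial time, to a circuit $C$ sampling a distribution $(X,Y)$ over $\{0,1\}^n\times\{0,1\}$, where $n\ge|x|$, such that:

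- If $x\in L$, then $Y=f(X)$ for some circuit $f$ of size at most $n$.
- If $x\notin L$, then $\Pr[h(X)=Y]\le 2/3$ for every circuit $h$ of size at most $n^c$.

If $L$ has such a reduction for every $c$, then any efficient learner puts $L$ in **BPP**: choose $c$ according to the learner's running time, and test its hypothesis.

We consider three further properties.

- The reduction has *strength $d$* if the second condition also holds for circuits of size at most $|C|^d$. The gap-learning problem of [2, Definition 3.7] requires every constant strength at once.
- It is *explicit* if $(X,Y)$ is uniform over a list computable from $x$ in polynomial time.
- It is *witness-preserving* if, given $x$, one can efficiently compute $f$ from a witness, and compute a witness from any $h$ of size at most $n^c$ with agreement above $2/3$.

**Theorem 1.** *For every integer $d\ge1$ there are oracles $O_H$ and $O_P$ with the following properties.*

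1. *Relative to each, for every $c$, every language in* **NP** *has an explicit, witness-preserving Karp reduction to learning with gap $c$ and strength $d$.*
2. *Relative to each, AIOWFs do not exist.*
3. *Relative to $O_H$, $\mathbf{DistPH}\subseteq\mathbf{AvgP}$, and some language in* **NP** *requires co-nondeterministic circuits of size $2^{\Omega(n/\log n)}$.*
4. *Relative to $O_P$, some language in* **NP** *cannot be decided on more than a $1/2+2^{-\Omega(n)}$ fraction of inputs by circuits of size $2^{\Omega(n)}$.*

The oracles must depend on $d$, since reductions of every strength from a language outside **BPP** do give AIOWFs (Proposition 6.1).

Without AIOWFs, every language with a statistical zero-knowledge argument is in **BPP**, by the relativizing argument that inverts the simulator to obtain an efficient prover [20, 21]. Hence zero knowledge for **NP**, the inclusion $\mathbf{NP}\subseteq\mathbf{coAM}$, and the exclusion of Pessiland each fail in at least one of our worlds.

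**Turing reductions.** Following [2, Definition 4.1], a *$t$-round reduction* sends samplers to the learner in $t$ adaptive rounds. It must be correct whenever every query realizable by a small circuit receives an accurate hypothesis, *of whatever size*. Each step takes time polynomial in the input and the hypotheses received so far. For non-constant $t$ we require a single machine for all steps.

**Theorem 2.** *The oracles of Theorem 1 can be chosen so that the following also hold relative to each.*

1. *Every language in* **NP** *has an $O(\log n)$-round reduction to PAC learning.*
2. *For every polynomial-time computable $t$ with $1\le t(n)\le\frac12\log n$ for large $n$, some $L_t\in\mathbf{NP}$ has a $t(n)$-round reduction to PAC learning and requires circuits of size $n^{\Omega(2^{t(n)})}$. Relative to $O_P$, this lower bound holds on average over uniform inputs.*

*These reductions are deterministic and make one query per round. With any fixed polynomial-time learner, they halt in polynomial time after a constant number of rounds.*

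Thus Theorem 2 of [2] has no relativizing extension even to $\log^* n$ rounds.

### 1.3. Our Techniques

**A first attempt.** Give each circuit $\varphi$ a random table of labels $b(\varphi,e)$, and let a short oracle query read a label if the query includes a satisfying assignment of $\varphi$. The table then has a small circuit when $\varphi$ is satisfiable. One would like to let the reduction read the table through long queries, and output it. This cannot work in Heuristica, where learning under the uniform distribution is easy [11].

**Choosing the examples.** We take the examples from the places where the average-case algorithm gives up. The oracle provides solvers $A_1,A_2,\ldots$, each polynomially more expensive than the last. Solver $A_i$ knows all labels outside a sparse random set, and these sets shrink as $i$ grows. To defeat hypotheses that cannot afford $A_{i+1}$, the reduction samples among the labels unknown to $A_i$.

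The sampler is too large for $A_i$ to reason about, so a hypothesis can only call it directly, which is of little help. The next solver can reason about the sampler, so the sampler is not one-way. The cost of reading a label with a witness grows only logarithmically with the cost of the solver. This gives every polynomial gap.

**From gaps to rounds.** An adaptive reduction need not know the learner's running time. A small hypothesis settles the instance, and a large one gives the reduction enough time to move to the next level.

### 1.4. Organization

Section 2 fixes conventions and Section 3 constructs the oracles. Section 4 gives the Karp reductions. Section 5 completes the proof of Theorem 1 and draws a consequence for circuit minimization. Section 6 treats Turing reductions and the matching upper bounds. Two standard probabilistic facts are proved in Appendix A.

## 2. Preliminaries

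**Notation.** Logarithms are base 2. In a relativized world, all machines, samplers, concepts and hypotheses have oracle access. The *size* of a circuit is its number of wires, including inputs and outputs. Thus the total length of its queries is at most its size. For large $s$ there are at most $2^{s^2}$ circuits of size at most $s$.

For a circuit $\varphi$ given as a string, $|\varphi|$ denotes the length of the string. This exceeds the size of the circuit and can be increased by padding. Relative to any oracle, satisfiability of oracle circuits is **NP**-complete under witness-preserving reductions.

Our oracles return strings, and give a default answer to malformed queries. Replacing them by their bit graphs costs our samplers a logarithmic factor, which the bounds below absorb.

**Average-case complexity.** The inclusion $\mathbf{DistPH}\subseteq\mathbf{AvgP}$ means that for every $L\in\mathbf{PH}$ and every polynomial-time samplable ensemble $\{\mathcal D_n\}$, some polynomial-time algorithm on input $(x,1^n,1^m)$ outputs either $L(x)$ or $\bot$, and outputs $\bot$ with probability at most $1/m$ over $x\leftarrow\mathcal D_n$. The inclusion for **DistNP** is defined in the same way.

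### 2.1. Auxiliary-input one-way functions

An AIOWF [21] is an efficiently computable family $\{f_z\}$ such that every efficient algorithm fails to invert $f_z$ for infinitely many $z$. We use two known facts, both of which relativize.

**Fact 2.1** ([29, 17]; see [2, Proposition 2.5]). *The following are equivalent.*

1. *AIOWFs do not exist.*
2. *Some probabilistic polynomial-time algorithm, given any circuit $C$, $1^m$, and $y=C(x)$ for uniform $x$, finds a preimage of $y$ with probability at least $1-1/m$.*
3. *Some such algorithm outputs $x'$ for which $(x',y)$ is within statistical distance $1/m$ of $(x,y)$.*

**Fact 2.2** (see [13]). *If $\mathbf{DistNP}\subseteq\mathbf{AvgP}$, then AIOWFs do not exist.*

Indeed, by [9] an AIOWF gives an auxiliary-input generator whose output is much longer than its seed and auxiliary input together. Its outputs form an **NP** set of negligible density, and an errorless heuristic for that set breaks the generator.

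## 3. The Oracles

Fix $d$, and for $i\ge1$ put

$$D=12d,\qquad T_i=2^{D^i},\qquad U_i=T_{i+1}=T_i^D,\qquad \ell_i=9\log U_i,\qquad M_i=U_i^7 .$$

### 3.1. Hidden variables

We draw two kinds of independent *variables*.

- A *label* $b(\varphi,e)$ is a uniform bit. There is one for every string $\varphi$ and every $e$ whose length is some $\ell_i$.
- A *needle* $v(z)$ is drawn for every $k\ge2$ and $z\in\{0,1\}^{\lambda(k)}$, where $\lambda(k)=2k\lceil\log k\rceil$. Its distribution $\mu_k$ gives probability $1/2$ to the value $\varnothing$ and $2^{-k-1}$ to each $w\in\{0,1\}^k$.

Write $m(\xi)$ for the smallest probability of a value of the variable $\xi$.

We define functions $A_i$ and $E_i$ in stages. Queries to them have *level $i$* and must contain the padding $1^{T_i}$. A *raw circuit* may call these functions and may read any variable by name. A *raw sentence* is a raw circuit with all its inputs quantified, existentially or universally.

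Initially all variables are *hidden*. Stage $i=1,2,\ldots$ has three steps.

1. Each hidden variable $\xi$ independently stays hidden with probability $m(\xi)^2T_i^{-4}$. Otherwise its value is *revealed*.
2. Let $\psi$ be a raw sentence of size less than $T_i$. It can call only levels below $i$, which are already defined and are held fixed. If $\psi$ has the same truth value under all assignments to the hidden variables, then $A_i(\psi)$ is that value. Otherwise, and for larger sentences, $A_i(\psi)=\bot$.
3. For each $\varphi$ with $|\varphi|\le T_i$, independently choose a uniform sequence of distinct strings $e_1,\ldots,e_{M_i}\in\{0,1\}^{\ell_i}$ whose labels $b(\varphi,e_r)$ are hidden. Set
$$E_i(\varphi,r)=(e_r,\,b(\varphi,e_r)).$$
If there are too few such strings, use a default answer. Then reveal all labels with $|e|=\ell_i$.

Let $S(\varphi,i)$ be the list of the $M_i$ labeled examples $E_i(\varphi,r)$.

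The *history* at any point consists of the hidden sets, the chosen sequences and the revealed values so far. No decision in the construction depends on a value that remains hidden. Hence, *conditioned on the history, the hidden variables are independent and have their original distributions.*

**Claim 3.1.** *With probability 1, the default answer in step 3 is used in only finitely many stages.*

*Proof.* Each label with $|e|=\ell_i$ is hidden at step 3 of stage $i$ independently, with probability $\prod_{j\le i}(4T_j^4)^{-1}\ge T_i^{-5}\ge 1/U_i$. For each $\varphi$ the expected number of these labels is at least $U_i^8$. The probability of having fewer than $U_i^7$ is thus $\exp(-\Omega(U_i^8))$. Take a union bound over $\varphi$ and apply the Borel–Cantelli lemma. □

### 3.2. The two interfaces

Write $A=(A_i)_i$ and $E=(E_i)_i$. Independently of everything above, draw $g(z)\leftarrow\mu_k$ for every $k\ge2$ and $z\in\{0,1\}^k$. Raw circuits have no access to $g$. Let $H(z,w)$ indicate whether $v(z)=w$, and let $G(z,w)$ indicate whether $g(z)=w$, where $w\in\{0,1\}^k$. Our oracles are

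$$O_H=(A,E,W,H),\qquad O_P=(A,E,W,G).$$

In each case, with $\varphi$ interpreted as a circuit for the oracle being defined,

$$W(\varphi,w,e)=\begin{cases}b(\varphi,e)&\text{if }\varphi(w)=1,\\0&\text{otherwise.}\end{cases}$$

This recursion is well founded because the queries of $\varphi$ are shorter than $|\varphi|$.

To *unfold* a computation, replace each call to $W$ by a recursive evaluation of $\varphi(w)$, followed by a read of the label if the result is 1.

**Claim 3.2.** *The unfolded run of a circuit of size $s$ makes at most $s$ calls, each of length at most $s$. It can be carried out in time $\mathrm{poly}(s)$ with access to the oracle. Every $O_H$-circuit can be efficiently converted to an equivalent raw circuit.*

*Proof.* The immediate subqueries of a query of length $q$ have total length less than $q$. By induction, that query leads to at most $q$ calls, including itself. The last assertion follows because $H(z,w)$ can be computed by reading $v(z)$. □

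All properties below hold with probability 1, so a single outcome of the construction satisfies all of them.

## 4. Karp Reductions to Learning

The main lemma says that a small circuit can predict $S(\varphi,i)$ only by using a witness.

**Lemma 4.1.** *For either oracle, with probability 1 there is an $i^*$ such that the following holds for all $i\ge i^*$ and all $\varphi$ with $|\varphi|\le T_i$. Suppose that a circuit $h$ of size less than $U_i$ agrees with more than a $1/2+1/U_i$ fraction of $S(\varphi,i)$. Then its unfolded run on some example in the list contains a call $W(\varphi,w,\cdot)$ with $\varphi(w)=1$.*

*Proof.* Fix $i,\varphi,h$, and write $U=U_i$ and $M=M_i$. By Claim 3.1 we may restrict attention to histories with enough hidden labels. Let $h^\circ$ run the unfolded computation of $h$, but abort just before reading a label $b(\varphi,\cdot)$ in a call to $W$. An abort occurs only after a witness for $\varphi$ has been verified. Say that $h^\circ$ *wins* on $r$ if on input $e_r$ it does not abort and outputs $b(\varphi,e_r)$.

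Let $\Lambda$ be the set of labels $b(\varphi,e)$ with $|e|=\ell_i$ that are hidden after step 1 of stage $i$. Condition on:

- the history at that point;
- the stage-$i$ sequences for all $\varphi'\ne\varphi$;
- the function $g$ and the values of all variables outside $\Lambda$.

The labels in $\Lambda$ remain independent uniform bits, and $(e_r)_r$ remains a uniform sequence of distinct positions in $\Lambda$. Since $h$ has size less than $T_{i+1}$, it reaches only levels up to $i$. Everything it can access is now fixed except $E_i(\varphi,\cdot)$. Thus $h^\circ$ is a deterministic algorithm making fewer than $U$ queries to that table.

Draw $U^4$ independent uniform challenges $r$. For each in turn, run $h^\circ(e_r)$, opening the table entries that it queries, and then open entry $r$. At most $U^5$ entries are ever opened.

Condition on the earlier challenges and the opened entries. The new challenge is already open with probability at most $U^5/M$. Otherwise, given $e_r$ and any answers at other indices, $r$ is uniform among the unopened indices. So $h^\circ$ queries it with probability at most $U/(M-U^5)$. If it does not, then $b(\varphi,e_r)$ is independent of its view, because the examples are distinct. For large $U$, the conditional probability of winning is therefore at most

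$$\frac12+\frac{U^5}{M}+\frac{U}{M-U^5}\le\frac12+\frac2{U^2}.$$

By Fact A.2, the probability that $h^\circ$ wins on more than a $1/2+1/U$ fraction of all $r$ is at most $\exp(-U^3)$. There are at most $2^{U^2+U}$ pairs $(\varphi,h)$. By Borel–Cantelli, for all large $i$ no such $h^\circ$ exceeds this fraction. If $h$ does exceed it, then $h^\circ$ must abort on some example. □

**Padding the examples.** Suppose that $|\varphi|\le T_i$ and $\ell_i=O(|\varphi|)$, and put $n=|\varphi|^2$. Let $C_{\varphi,i}$ be the circuit that picks a uniform $r$, calls $E_i(\varphi,r)$, and pads the example with zeros to length $n$. For sufficiently long $\varphi$ it has the following properties.

**(a)** Its size is at most $T_i^3$, and its list of examples can be computed in time $\mathrm{poly}(T_i)$.

**(b)** If $\varphi(w)=1$, then $e\mapsto W(\varphi,w,e)$ labels all its examples correctly. Apart from the unused padding inputs, to which we attach no wires, this circuit has size $O(|\varphi|)\le n$.

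**(c)** From any hypothesis of size less than $U_i$ with agreement above $2/3$, a satisfying assignment of $\varphi$ can be computed in time $\mathrm{poly}(T_i)$. In particular, no such hypothesis exists when $\varphi$ is unsatisfiable.

For (c), fix the padding inputs to zero, unfold the hypothesis on every example, and apply Lemma 4.1.

*Proof of Theorem 1, item 1.* We may assume $c\ge1$. Map $x$ to a circuit $\varphi$ whose satisfying assignments are the witnesses for $x$. Pad $\varphi$ so that $|\varphi|$ exceeds both $|x|$ and a sufficiently large constant. Let $n=|\varphi|^2$, and let $i$ be least with $T_i\ge n^c$. Then $i\ge i^*$, $T_i\le n^{cD}$ and $\ell_i=O(\log n)$.

Output $C=C_{\varphi,i}$. By (a), the reduction takes polynomial time and is explicit. Moreover,

$$\max(n^c,|C|^d)\le T_i^{3d}<U_i .$$

So (b) and (c) give gap $c$, strength $d$, and both witness maps. □

## 5. Heuristica and Pessiland

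### 5.1. The oracle $O_H$

We first show that the solvers rarely give up. This part follows the method of [16, 11].

**Lemma 5.1.** *Let $\psi$ be a fixed raw sentence of size less than $T_j$ with $q\ge1$ quantifier blocks. Then $\Pr[A_{j+q-1}(\psi)=\bot]\le5T_j^{-3}$.*

*Proof.* Write $T=T_j$ and condition on the history before stage $j$. This fixes all the $A$ and $E$ gates of $\psi$. For each setting of the quantified inputs, the circuit is a decision tree of depth less than $T$ in the hidden variables.

We remove one quantifier block per stage, starting with the innermost. For each of the at most $2^T$ settings of the outer blocks, the innermost block defines a DNF of width at most $T$, or the negation of one. Given the history, step 1 of the current stage is a random restriction as in Fact A.1, with $\theta\le T^{-4}$. Except with probability $2^T(4T^{-3})^T$, all these functions become decision trees of depth less than $T$. Revealing further variables in step 3 does not increase their depth.

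For the last block, apply Fact A.1 with $s=1$. The sentence becomes constant except with probability $4T^{-3}$. Since $q<T$, the total failure probability is at most $T(8T^{-3})^T+4T^{-3}\le5T^{-3}$. □

**Lemma 5.2.** *With probability 1, $\mathbf{DistPH}\subseteq\mathbf{AvgP}$ relative to $O_H$.*

*Proof.* Fix a **PH** machine with $q$ quantifier blocks and a polynomial-time sampler. By Claim 3.2, acceptance of $x$ is expressed by a raw sentence $\psi_x$. For coins $\omega$, let $\psi_{n,\omega}$ express acceptance of the string sampled on $(1^n,\omega)$; this sentence runs the sampler itself. Both sentences have size at most $p(n)$, for some polynomial $p(n)\ge n$.

Fix $n,\omega$ and $j$ with $p(n)<T_j$, and let $x$ be the sampled string. The sampler's run is independent of the coins in step 1 of stage $j$, and it reads fewer than $T_j$ variables. Except with probability $T_j^{-3}$, all of them are revealed by the end of that step. In that case $\psi_x$ and $\psi_{n,\omega}$ agree under every assignment to the remaining hidden variables. Applying Lemma 5.1 to $\psi_{n,\omega}$ gives

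$$\Pr[A_{j+q-1}(\psi_x)=\bot]\le6T_j^{-3}.$$

By Markov's inequality, the probability that this failure occurs for more than a $1/T_j$ fraction of coins $\omega$ is at most $6T_j^{-2}$. Sum over $n<T_j$ and apply Borel–Cantelli. With probability 1, for all large $j$ and all $n$ with $p(n)<T_j$, the failure fraction is at most $1/T_j$.

On input $(x,1^n,1^m)$, the algorithm takes the least sufficiently large $j$ with $T_j>\max(p(n),m)$ and returns $A_{j+q-1}(\psi_x)$. This takes polynomial time because $q$ and $D$ are constants. An answer other than $\bot$ is correct, since the true values form one of the assignments considered in step 2. Finally, there are only countably many machines and samplers. □

Next we show that worst-case hardness survives. The proof uses the random-order coding argument of Paturi, Pudlák and Zane [22]; see [19, 25] for closely related bounds on certificates.

**Lemma 5.3.** *With probability 1, for all large $k$, no nondeterministic $O_H$-circuit of size at most $s=\lfloor2^{k/4}\rfloor$ accepts exactly those $z\in\{0,1\}^{\lambda(k)}$ with $v(z)=\varnothing$.*

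*Proof.* Let $i$ be largest with $T_i\le s$. Then $i\le(\log k)/3$, and circuits of size $s$ reach only levels up to $i$. For large $k$, each needle with parameter $k$ survives stage $i$ independently with probability at least

$$2^{-(2k+2)i}\,T_i^{-5}\ge2^{-k\log k}.$$

There are at least $2^{2k\log k}$ such needles. So, except with doubly exponentially small probability, there is a set $Z$ of $2^k$ strings whose needles survive. Condition on the history through stage $i$, choose such a $Z$, and condition on all variables other than its needles. The remaining assignment $v$ has the product distribution $\mu=\mu_k^Z$. A computation path accesses it only through at most $s$ queries to $H$.

Fix a circuit, and let $\mathcal G$ be the set of assignments on which it is correct for all $z\in Z$. Fix an ordering $\pi$ of $Z$. For $v\in\mathcal G$, let $R_z(v,\pi)$ be the set of values taken at $z$ by members of $\mathcal G$ that agree with $v$ on all earlier coordinates. Sampling the coordinates in order, each conditioned to lie in its set $R_z$, shows that

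$$\sum_{v\in\mathcal G}\frac{\mu(v)}{\prod_{z\in Z}\mu_k(R_z(v,\pi))}\le1. \tag{1}$$

For each $v\in\mathcal G$ and each $z$ with $v(z)=\varnothing$, fix an accepting path on $z$. Suppose that all other coordinates probed by this path precede $z$. Then every value in $R_z(v,\pi)$ is either $\varnothing$ or a string $w$ for which the path queries $H(z,w)$. Any other value would leave the path accepting and make the circuit incorrect. Hence

$$\mu_k(R_z(v,\pi))\le \tfrac12+s2^{-k-1}\le\tfrac34.$$

For a random ordering, the supposition holds with probability at least $1/(s+1)$. Let $N(v)$ count the coordinates equal to $\varnothing$. Averaging (1) over $\pi$ and using Jensen's inequality gives

$$\sum_{v\in\mathcal G}\mu(v)\,(4/3)^{N(v)/(s+1)}\le1 .$$

We have $N(v)\ge2^k/3$ except with probability $\exp(-2^k/18)$. Therefore $\mu(\mathcal G)\le2^{-\Omega(s^3)}$. A union bound over $2^{s^2}$ circuits and Borel–Cantelli finish the proof. □

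Let $L_H$ consist of those $x$ whose longest prefix $z$ with length of the form $\lambda(k)$ satisfies $v(z)\ne\varnothing$. This language is in **NP** relative to $O_H$, and $k=\Omega(|x|/\log|x|)$. Lemmas 5.2 and 5.3 prove item 3 of Theorem 1. Fact 2.2 then gives item 2 for $O_H$.

### 5.2. The oracle $O_P$

**Lemma 5.4.** *With probability 1, for all large $k$, no $O_P$-circuit of size at most $s=\lfloor2^{k/10}\rfloor$ decides whether $g(z)\ne\varnothing$ on more than a $1/2+1/s$ fraction of $z\in\{0,1\}^k$.*

*Proof.* Condition on everything except $g$ on $\{0,1\}^k$. An unfolded circuit makes at most $s$ queries to $G$. Run it on $s^4$ independent challenges, and after each run open $g$ at the challenge and at every string probed.

A new challenge $z$ is already open with probability at most $s^4(s+1)/2^k$. Otherwise, the run with $g(z)=\varnothing$ and the run with $g(z)$ uniform in $\{0,1\}^k$ differ with probability at most $s/2^k$. The conditional probability of a correct answer is therefore at most $1/2+2/s^2$. Apply Fact A.2, a union bound over circuits, and Borel–Cantelli. □

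This proves item 4 of Theorem 1. To rule out AIOWFs, we approximate every circuit by one that uses only $A$ and $E$. As in [27, 28], we do so by learning the circuit's likely queries.

**Lemma 5.5.** *With probability 1, the following holds for all large $i$, with $T=T_i$. Given any $O_P$-circuit $C$ of size at most $\sqrt T$, a randomized oracle algorithm running in time $\mathrm{poly}(T)$ outputs an $(A,E)$-circuit $C'$ such that*

$$\mathbb E_{C'}\Pr_x[C'(x)\ne C(x)]\le2/T .$$

*Proof.* A *position* is a label read through $W$, or a query $(z,w)$ to $G$. Call a label *secret* if it is hidden after step 1 of stage $i$. Call $(z,w)$ *secret* if $g(z)=w$ and $2^{|z|}>T^4$.

Fix $C$ and run it, unfolded, on $T^4$ independent uniform inputs. These runs meet at most $T^5$ distinct positions. Let $N$ be the number of secret ones.

Condition on the history before stage $i$ and on the values of all variables. Since $C$ reaches only levels below $i$, its runs now depend only on the inputs and on $g$. Expose the positions in the order in which they are met. A new label is secret with conditional probability at most $T^{-4}$, by its independent coin in stage $i$. A new pair $(z,w)$ with $|z|=k$ and $2^k>T^4$ is secret with conditional probability at most $2^{-k-1}/(1/2)<T^{-4}$. Thus $N$ is dominated by a binomial variable with parameters $T^5$ and $T^{-4}$, and

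$$\Pr[N\ge T^3]\le2^{-T^3}.$$

Apply Markov's inequality, a union bound over circuits, and Borel–Cantelli. With probability 1, for all large $i$ and every $C$, the probability over the inputs alone that $N\ge T^3$ is at most $T^{-2}$. For such an oracle, $\mathbb E[N]\le2T^3$.

The probability that run $j$ meets a secret position missed by all earlier runs is non-increasing in $j$. These probabilities sum to at most $\mathbb E[N]$. For the last run, the probability is therefore at most $2/T$.

The algorithm performs the first $T^4-1$ runs and records every position and answer. It also reads the whole table of $G$ for $2^{|z|}\le T^4$. The circuit $C'$ simulates the unfolded computation of $C$, retaining its calls to $A$ and $E$, and answers positions as follows.

- A recorded position, or one in the stored table, receives its stored answer.
- Any other query to $G$ receives 0.
- Any other label is obtained by applying $A_i$ to the raw sentence that reads it, with $\bot$ treated as 0.

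All these answers are correct unless the run meets an unrecorded secret position. □

*Proof of Theorem 1, item 2, for $O_P$.* An $(A,E)$-circuit is a raw circuit that reads no variables, so a solver of sufficiently high level always decides its satisfiability. Hence $\mathbf P=\mathbf{NP}$ relative to $(A,E)$. By Facts 2.2 and 2.1, such circuits have an efficient distributional inverter.

Given an $O_P$-circuit $C$, $1^m$ and $y=C(x)$, take the least sufficiently large $T=T_i\ge\max(|C|^2,5m)$. Construct $C'$ by Lemma 5.5, and run its distributional inverter on $y$ with distance $1/T$.

Put $\eta=\Pr_x[C(x)\ne C'(x)]$. Replacing $y$ by $C'(x)$ changes the experiment with probability $\eta$. After this replacement, the pair $(x',y)$ is $1/T$-close to $(x,C'(x))$, so $C(x')=y$ except with probability $\eta+1/T$. The total failure probability is at most $2\,\mathbb E[\eta]+1/T\le1/m$. By Fact 2.1, AIOWFs do not exist. This completes the proof of Theorem 1. □

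### 5.3. Partial versus total truth tables

Before padding, our examples have logarithmic length. This gives a separation between the partial circuit minimization problem studied in [10] and its total version.

**Corollary 5.6.** *Consider distinguishing partial truth tables of length $N$ that have a consistent circuit of size $N^\varepsilon$ from those on whose defined entries every circuit of size less than $N^{1/9}$ has agreement at most $1/2+N^{-1/9}$. Relative to $O_H$, this problem is* **NP***-hard under Karp reductions for every $0<\varepsilon<1/9$, and so is not in* **BPP***. For sufficiently small $\varepsilon$, its restriction to total truth tables is in* **BPP***.*

*Proof.* The list $S(\varphi,i)$ is a partial truth table of length $N=U_i^9$. If $\varphi$ is satisfiable, it has a consistent circuit of size $O(|\varphi|+\log N)$. This is at most $N^\varepsilon$ once $T_i$ is a large enough polynomial in $|\varphi|$. Lemma 4.1 handles unsatisfiable $\varphi$.

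For total tables, an errorless heuristic for circuit minimization gives a natural property against circuits of size $2^{m/2}$ on $m$ inputs. By the relativizing theorem of [3], such a property gives a membership-query learner for size-$s$ circuits under the uniform distribution, with error $1/4$ and running time $\mathrm{poly}(s,m)$. Run it with $s=N^\varepsilon$ and $m=\log N$. For small $\varepsilon$ its hypothesis has size less than $N^{1/9}$, and testing that hypothesis decides the problem. □

## 6. Turing Reductions to Learning

### 6.1. Proof of Theorem 2

Let $\varphi$ be a circuit with $k$ inputs, padded to be sufficiently long. Start at the least level $i=i_0$ with $T_i\ge|\varphi|$, and repeat the following round.

1. Send $C_{\varphi,i}$ to the learner with accuracy $1/4$, and receive $h$.
2. If $h$ has size less than $U_i$, compute its agreement with the list. Accept if the agreement exceeds $2/3$, and reject otherwise.
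3. If $h$ has size at least $U_i$ and $U_i\ge2^k$, decide $\varphi$ by exhaustive search.
4. In the remaining case, increase $i$ by one.

**Correctness.** We have $T_{i_0}\le|\varphi|^D$, and every later level used satisfies $T_i<2^k$. Hence $\ell_i=O(|\varphi|)$ throughout, and properties (a)–(c) of Section 4 apply. If $\varphi$ is satisfiable, every query is realizable by (b), so its hypothesis is accurate and step 2 cannot reject. If $\varphi$ is unsatisfiable, step 2 cannot accept, by (c). Step 3 is always correct.

**Running time.** Forming a query and testing a small hypothesis take time $\mathrm{poly}(T_i)$. In the first round this is polynomial in $|\varphi|$. In later rounds $T_i$ is at most the size of the previous hypothesis. Exhaustive search occurs only after a hypothesis of size at least $2^k$ has been received. Every step thus takes time polynomial in its input.

**Number of rounds.** In round $j$ we have $U_i\ge|\varphi|^{D^j}$. The reduction therefore stops no later than the first $j\ge1$ with

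$$|\varphi|^{D^j}\ge2^k. \tag{2}$$

Since $k\le|\varphi|$, this proves item 1.

All queries have example length and concept size bound $|\varphi|^2$. A polynomial-time learner therefore returns hypotheses of size at most $|\varphi|^c$, for some constant $c$. With this learner, the reduction stops by the first $j$ with $D^j>c$, and its total running time is polynomial.

For item 2, on inputs of length $n$ put $k=2^{t(n)}\lceil\log n\rceil$. For large $n$ we have $\lambda(k)\le n$. Relative to $O_H$, let $x\in L_t$ if its prefix $z$ of length $\lambda(k)$ satisfies $v(z)\ne\varnothing$. Relative to $O_P$, use the prefix of length $k$ and the condition $g(z)\ne\varnothing$.

In either case, membership is the satisfiability of a polynomial-size circuit $\varphi$ with $k$ inputs, which we pad so that $|\varphi|\ge n$. Condition (2) holds at $j=t(n)$. Lemmas 5.3 and 5.4 give the lower bound $2^{\Omega(k)}=n^{\Omega(2^{t(n)})}$. For the average-case statement, fix the input bits outside the prefix to their best values. □

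### 6.2. Matching upper bounds

For comparison, we record the quantitative form of the simulation in [2, Section 4.1]. The argument is theirs.

**Proposition 6.1.** *Relative to any oracle for which AIOWFs do not exist:*

1. *There is a constant $d$ such that every language with a Karp reduction to learning of strength $d$ is in* **BPP***.*
2. *Every language with a $t(n)$-round reduction to PAC learning, with inverse-polynomial accuracy, has a bounded-error algorithm running in time $n^{2^{O(t(n))}}$.*

*Proof.* Write a sampler as $C=(C_1,C_2)$, where $C_1$ produces the example and $C_2$ the label. Let $I$ invert $C_1$ with error $\varepsilon\delta$, as in Fact 2.1. Fix its coins at random, and put $h(x)=C_2(I(x))$. This circuit can be constructed in time $(|C|/\varepsilon\delta)^a$, for a constant $a$ depending only on the oracle. If the label is a function of the example, then $h$ is correct whenever inversion succeeds. By Markov's inequality, its error is below $\varepsilon$ with probability at least $1-\delta$.

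For item 1, take $\varepsilon=\delta=1/10$ and $d=a+1$. On long inputs, $h$ has size at most $|C|^d$. Estimating its agreement by sampling decides the language.

For item 2, answer each query in this way. If round $j$ contains $q$ queries, use $\delta=1/(100j^2q)$. The probability that any realizable query gets an inaccurate answer is then below $1/50$. Each round raises the running time and the transcript length to at most a constant power. The total time is $n^{2^{O(t)}}$, and repetition restores error $1/3$. □

## References

[1] M. Alekhnovich, M. Braverman, V. Feldman, A. Klivans, and T. Pitassi. Learnability and automatizability. In *FOCS*, 2004.

[2] B. Applebaum, B. Barak, and D. Xiao. On basing lower-bounds for learning on worst-case assumptions. In *FOCS*, 2008.

[3] M. Carmosino, R. Impagliazzo, V. Kabanets, and A. Kolokolova. Learning algorithms from natural proofs. In *CCC*, 2016.

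[4] K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. In *FOCS*, 2020.

[5] S. Garg, C. Gentry, A. Sahai, and B. Waters. Witness encryption and its applications. In *STOC*, 2013.

[6] H. Goldberg, M. Juvekar, and V. Kabanets. Non-Levin NP-hardness of implicit MCSP and PAC learning under few assumptions. ECCC TR26-091, 2026.

[7] H. Goldberg and V. Kabanets. Witness encryption and NP-hardness of learning. In *CCC*, 2025.

[8] J. Håstad. Almost optimal lower bounds for small depth circuits. In *STOC*, 1986.

[9] J. Håstad, R. Impagliazzo, L. Levin, and M. Luby. A pseudorandom generator from any one-way function. *SIAM J. Comput.*, 28(4), 1999.

[10] S. Hirahara. NP-hardness of learning programs and partial MCSP. In *FOCS*, 2022.

[11] S. Hirahara and M. Nanashima. On worst-case learning in relativized Heuristica. In *FOCS*, 2021.

[12] S. Hirahara and M. Nanashima. A sharp characterization of Pessiland. ECCC TR26-052, 2026.

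[13] S. Hirahara and R. Santhanam. On the average-case complexity of MCSP and its variants. In *CCC*, 2017.

[14] Y. Huang, R. Ilango, and H. Ren. NP-hardness of approximating meta-complexity: A cryptographic approach. In *STOC*, 2023.

[15] R. Impagliazzo. A personal view of average-case complexity. In *Structure in Complexity Theory*, 1995.

[16] R. Impagliazzo. Relativized separations of worst-case and average-case complexities for NP. In *CCC*, 2011.

[17] R. Impagliazzo and M. Luby. One-way functions are essential for complexity based cryptography. In *FOCS*, 1989.

[18] K.-I. Ko. On the complexity of learning minimum time-bounded Turing machines. *SIAM J. Comput.*, 20(5), 1991.

[19] O. Meir and A. Wigderson. Prediction from partial information and hindsight, with application to circuit lower bounds. *Computational Complexity*, 28, 2019.

[20] R. Ostrovsky. One-way functions, hard on average problems, and statistical zero-knowledge proofs. In *Structure in Complexity Theory*, 1991.

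[21] R. Ostrovsky and A. Wigderson. One-way functions are essential for non-trivial zero-knowledge. In *ISTCS*, 1993.

[22] R. Paturi, P. Pudlák, and F. Zane. Satisfiability coding lemma. In *FOCS*, 1997.

[23] L. Pitt and L. Valiant. Computational limitations on learning from examples. *J. ACM*, 35(4), 1988.

[24] A. Razborov. Bounded arithmetic and lower bounds in Boolean complexity. In *Feasible Mathematics II*, 1995.

[25] A. Smal and N. Talebanfard. Prediction from partial information and hindsight, an alternative proof. *Inf. Process. Lett.*, 136, 2018.

[26] L. Valiant. A theory of the learnable. *Commun. ACM*, 27(11), 1984.

[27] H. Wee. Finding Pessiland. In *TCC*, 2006.

[28] D. Xiao. On basing ZK ≠ BPP on the hardness of PAC learning. In *CCC*, 2009.

[29] A. Yao. Theory and applications of trapdoor functions. In *FOCS*, 1982.

## A. Two Probabilistic Facts

### A.1. Switching over finite alphabets

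We need a version of Håstad's switching lemma [8] for non-Boolean variables, as does [11]. The proof is Razborov's encoding argument [24]. A term of a DNF is a conjunction of conditions $\xi=a$, and a decision tree branches on the full value of a variable.

**Fact A.1.** *Let $F$ be a DNF of width at most $w$ over finitely many independent variables, and let $\theta\le1/2$. Let $\rho$ independently leave each variable $\xi$ unset with probability $m(\xi)^2\theta$, and otherwise set it according to its distribution. For $s\ge1$, the probability that $F|_\rho$ has no decision tree of depth less than $s$ is at most $(4w\theta)^s$.*

*Proof.* The canonical tree repeatedly takes the first term that is not contradicted and queries its unset variables. It stops when that term is satisfied or no term remains. Suppose it has a path with at least $s$ queries. Fix such a path, and let $\xi_1,\ldots,\xi_s$ be its first $s$ variables, grouped by the terms that caused them to be queried.

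Extend $\rho$ to $\rho'$ by giving each $\xi_j$ the value demanded by its term. For each $j$, record the position of $\xi_j$ in that term, a bit marking the end of its group, and its value on the path.

The restriction $\rho'$ and the record determine $\rho$. Indeed, the first term not contradicted by $\rho'$ is the first term used by the tree, and the record identifies its group. Overwrite that group with its values on the path, and repeat to recover the later groups.

Each value of $\xi$ has probability at least $m(\xi)$, so

$$\Pr[\rho]\le\Pr[\rho']\prod_{j=1}^s 2\theta\,m(\xi_j).$$

Fix $\rho'$ and sum this product over records, in decoding order. At step $j$ there are at most $2w$ choices of position and mark. These determine $\xi_j$, which has at most $1/m(\xi_j)$ values. The sum is therefore at most $(4w\theta)^s$. Summing over $\rho'$ proves the claim. □

### A.2. Repeated challenges

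The following device is a standard way to obtain bounds against non-uniform algorithms; see, for example, [4].

**Fact A.2.** *Let $s\ge8$ be an integer, and consider a deterministic algorithm with a random oracle. Suppose that, in a sequence of $s^4$ independent uniform challenges, it wins each with probability at most $1/2+2/s^2$, conditioned on winning the earlier ones. Then the probability over the oracle that it wins more than a $1/2+1/s$ fraction of all challenges is at most $\exp(-s^3)$.*

*Proof.* Let $\alpha$ be the fraction of challenges won, as a function of the oracle. The probability of winning the whole sequence is $\mathbb E[\alpha^{s^4}]\le(1/2+2/s^2)^{s^4}$. By Markov's inequality,

$$\Pr\left[\alpha>\frac12+\frac1s\right]\le\left(\frac{1+4/s^2}{1+2/s}\right)^{s^4}\le\left(1-\frac1s\right)^{s^4}\le\exp(-s^3).\qquad\square$$
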